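# Two-Sample Testing in Energy Distance with Independently Missing Coordinates: A Sharp Threshold for Large or Unbalanced Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much power is necessarily lost when two incomplete samples are compared in energy distance. The two distributions are arbitrary laws on the unit ball of $\mathbb R^d$, and coordinate $k$ is observed independently with a known probability $q_k$. The minimax separation, of order $1/n$ for complete data, is multiplied by

$$\Lambda=\prod_{k=1}^d\max\Big\{1,\tfrac12\sqrt{1+q_k^{-2}}\Big\}.$$

For sample sizes $n\le m$, with $n$ above a bound exponential in $d$, we prove this up to a factor $O(\sqrt{d\log 2d})$, and up to a dimension-free constant when $\Lambda=1$. In that regime any number of variables with missingness rate at most $1-1/\sqrt3\approx42.3\%$ cost only a constant, and this rate cannot be raised. When $m\ge n^2$, the upper bound holds for every $n$ with an extra factor $O(d\log(nd))$. The same threshold therefore persists in settings with no complete cases. Our tests combine weighting with learned imputation and are not computationally efficient. We also prove that, at levels $\alpha\le0.01$ and equal sample sizes, every permutation test based on a fixed pairwise kernel loses a factor exponential in $d$ once the common missingness rate exceeds $1-1/\sqrt2\approx29.3\%$.

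## 1 Introduction

The energy test (Baringhaus and Franz, 2004; Székely and Rizzo, 2004) and the closely related kernel tests (Gretton et al., 2012; Sejdinovic et al., 2013) are standard tools for comparing multivariate samples. For bounded data they detect an energy distance of order $1/n$, whatever the dimension. Missing entries put this guarantee at risk. If each of $d$ coordinates is observed independently with probability $q$, only a fraction $q^d$ of the cases is complete.

Aleksić and Milošević (2025) adapted the energy test to incomplete samples in two ways. One weights distances computed on jointly observed coordinates, and the other imputes the missing values. They derived null limits for the complete-case and weighted statistics, compared the procedures by simulation at missingness rates up to 40%, and left the behaviour in growing dimension open. Their study raises three questions. How much power can any test retain as the dimension grows? Up to what missingness rate can an exponential loss be avoided? Does imputation offer anything that weighting does not?

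Related work treats other targets. Zeng, Adams and Bodenham (2024) constructed a kernel test that is valid under arbitrary missingness. High-dimensional tests for incomplete data have been developed for means (Yadav, 2026) and for independence (Cuparić, Milošević and Radojević, 2026). Goldstein et al. (2021) gave doubly robust estimators of the maximum mean discrepancy when the grouping variable may be missing.

The closest theory is that of lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) proved that an atom of a law on $\{0,1\}^d$ can be estimated at the parametric rate, uniformly in $d$, exactly when $q\ge1/2$. Kou, Wang and Meka (2027) studied learning halfspaces under the same erasures. We know of no earlier determination of the minimax separation for the two-sample problem.

We answer the three questions for bounded data whose coordinates are missing independently with known probabilities. The answers cover two regimes: samples exponentially large in $d$, and samples in which one size is at least the square of the other. In both regimes the exponential cost of missingness is the factor $\Lambda$, and the critical observation probability is $1/\sqrt3$. For $1/\sqrt3\le q<1/\sqrt2$, a range that includes 40% missingness, a test with learned imputation is exponentially better in the large-sample worst case than every fixed-kernel permutation test. We do not settle the case of two samples of comparable size below the exponential bound.

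Section 2 sets up the problem. Section 3 contains the results and the testing procedures, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Revisiting the energy test

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent IID samples from the closed unit ball of $\mathbb R^d$, with $2\le n\le m$. We test $H_0:\mu=\nu$. For a signed measure $\beta$ of total mass zero, put

$$D(\beta)=-\iint\|x-y\|\,d\beta(x)\,d\beta(y).$$

The energy distance is $D(\mu,\nu)=D(\mu-\nu)\in[0,4]$. Let $\omega(dt)=dt/(2\sqrt\pi\,t^{3/2})$. The classical identity $\|u\|=\int_0^\infty(1-e^{-t\|u\|^2})\,\omega(dt)$ gives

$$D(\beta)=\int_0^\infty\iint e^{-t\|x-y\|^2}d\beta(x)\,d\beta(y)\,\omega(dt).\tag{1}$$

Note that $\omega[s,\infty)=(\pi s)^{-1/2}$.

Each vector $X$ comes with a response indicator vector $R$, and we see only the *record* $Z=(R,R\odot X)$. The entries of $R$ are independent Bernoulli variables with known means $q_1,\dots,q_d\in(0,1]$. They are independent of the data and across cases. Put $q=\min_kq_k$. The records of the two samples are denoted by $Z_i$ and $Z_i'$.

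We write $\tilde\mu$ for the law of a record generated from $\mu$, and extend this notation linearly to signed measures. For a function $f$ of two records, we abbreviate

$$f(z,\nu)=\int f(z,\cdot)\,d\tilde\nu,\qquad f(\mu,\nu)=\iint f\,d\tilde\mu\,d\tilde\nu .$$

Fix $\alpha\in(0,1/4]$. The *minimax separation* $\varepsilon^*_{n,m}$ is the infimum of those $\varepsilon>0$ for which some randomized test has level at most $\alpha$ whenever $\mu=\nu$, and power at least $1-\alpha$ whenever $D(\mu,\nu)\ge\varepsilon$. No smoothness or dependence structure is imposed on $\mu$ and $\nu$. Throughout,

$$\ell_k=\max\Big\{1,\tfrac12\sqrt{1+q_k^{-2}}\Big\},\qquad\Lambda=\prod_{k=1}^d\ell_k,\qquad H=d\log(2nd+2).$$

Thus $\ell_k=1$ exactly when $q_k\ge1/\sqrt3$. The letters $C,C_1,C_2$ denote constants that depend only on $\alpha$ and $q$, and $C$ may change from line to line.

## 3 Optimal procedures

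### 3.1 A lower bound for all tests: the benchmark

**Theorem 1.** *Let $J\subseteq\{1,\dots,d\}$ have $j\ge1$ elements, and put $\Pi_J=\prod_{k\in J}\sqrt{1+q_k^{-2}}$. If $n\ge j\,\Pi_J$, then for every $m$,*

$$\varepsilon^*_{n,m}\ge\frac{2^{-j}\,\Pi_J}{22\,n\sqrt{j\log2j}} .$$

The proof is in Appendix A. It uses Ingster's mixture method (see Ingster and Suslina, 2003). The alternatives perturb all interactions among $j$ balanced binary variables, each by an amount adapted to the probability of observing it.

### 3.2 Weighting with a fixed kernel

In this subsection $m=n$ and $q_1=\dots=q_d=q<1$. Let $w$ be a symmetric real function of two records. It may depend on $d$ and $q$, but not on $n$ or on the data. Put

$$T^w=\frac1{n^2}\sum_{i,j=1}^n\big\{w(Z_i,Z_j)+w(Z_i',Z_j')-2w(Z_i,Z_j')\big\}.$$

The *fixed-kernel test* rejects when $T^w$ exceeds the $(1-\alpha)$-quantile of its permutation distribution.

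The weighted statistic of Aleksić and Milošević (2025) corresponds to $w=-\rho_W$. Here $\rho_W$ is the Euclidean distance over the jointly observed coordinates, multiplied by the proportion of such coordinates. The class also contains the energy statistic computed after any deterministic imputation rule that is fixed in advance and applied to each record separately.

We say that a test *attains* $A\in(0,\infty)$ if, for fixed $d$, its smallest power over $\{D(\mu,\nu)\ge A/n\}$ has limit inferior at least $1-\alpha$ as $n\to\infty$.

**Theorem 2.** *Let $\alpha\le0.01$, and suppose that a fixed-kernel test attains $A$.*

*(a) If $q<1/\sqrt2$, then*

$$A\ge\frac{\{4q^2(1-q^2)\}^{-d/2}}{500\sqrt{\pi d\log2d}} .$$

*(b) If $w=-\rho_W$, then $A\ge q^{3-2d}/250$ for every $q<1$.*

The proof is in Appendix B. These are worst-case bounds, so they do not conflict with the good performance of $\rho_W$ in simulations with changes of location and covariance.

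### 3.3 Weighting combined with imputation

We first round every observed entry towards zero to a multiple of $1/(nd)$. The rounded vectors lie in a finite subset $\mathcal X$ of the ball, and their records form a set $\mathcal Z$ with $|\mathcal Z|\le e^H$. Each vector moves by at most $1/n$, so $D$ changes by at most $8/n$.

Let $\phi_t$ be a Hilbert space feature map on $\mathbb R$ with $\langle\phi_t(u),\phi_t(v)\rangle=e^{-t(u-v)^2}$. Let $\lambda$ be a law on $\mathcal X$, which serves as the imputation model. For a record $z=(r,r\odot x)$, write $z_{<k}$ for its first $k-1$ coordinates together with their indicators, and define

$$c_k(z)=\mathbf E_\lambda\big[\phi_t(X^{(k)})\mid Z_{<k}=z_{<k}\big],\qquad\hat\phi_k(z)=c_k(z)+\frac{r_k}{q_k}\big\{\phi_t(x_k)-c_k(z)\big\},$$

where $X^{(k)}$ is the $k$th coordinate of $X$. We take $c_k(z)=\phi_t(0)$ if the conditioning event has probability zero.

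This is augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994), applied to one tensor factor of the Gaussian feature map at a time. The weights remove the bias for every $\lambda$, and the imputation controls the variance. Put

$$W_{t,j}(z,z')=\prod_{k\le j}\langle\hat\phi_k(z),\hat\phi_k(z')\rangle,\qquad W_{t,0}=1 .$$

For $B\in[1,\infty]$, let $\tau$ be the first $j$ with $|W_{t,j}|>B$, and let $\tau=d$ if there is none. Set $W_t^B=W_{t,\tau}$. For small $t$ no model is needed, and we use

$$\psi_t(z)=\bigotimes_{k=1}^d\Big[\phi_t(0)+\frac{r_k}{q_k}\{\phi_t(x_k)-\phi_t(0)\}\Big]-\phi_t(0)^{\otimes d}.$$

The test kernel and a measure of its size are

$$K_\lambda(z,z')=\int_0^1\langle\psi_t(z),\psi_t(z')\rangle\,\omega(dt)+\int_1^\infty W_t^B(z,z')\,\omega(dt),$$

$$G_\lambda(z,z')=\int_1^\infty W_t^B(z,z')^2\,\omega(dt).$$

The central estimate is $G_\lambda(\lambda,\lambda)\le\Lambda^2$. It holds for every $\lambda$, however strongly its coordinates depend on each other (Lemma 2). Learning $\lambda$ from incomplete records then leads to our main result, proved in Appendices C and D.

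**Theorem 3.**

*(a) If $n\ge H\prod_{k=1}^d(2/q_k-1)^4$, then $\varepsilon^*_{n,m}\le C\Lambda/n$ for every $m\ge n$.*

*(b) If $m\ge n^2$, then $\varepsilon^*_{n,m}\le CH\Lambda/n$ for every $n$ and $d$.*

**Corollary 1.**

*(a) Assume the condition of Theorem 3(a). Let $j$ be the number of indices with $q_k<1/\sqrt3$, or let $j=1$ if there are none. Then*

$$\frac{\Lambda}{32\sqrt{j\log2j}}\le n\,\varepsilon^*_{n,m}\le C\Lambda .$$

*(b) Let all $q_k$ equal a fixed $q$. Let $n\to\infty$ with $m\ge n^2$, $d/\log n\to\infty$ and $d=n^{o(1)}$. Then $\varepsilon^*_{n,m}=n^{-1+o(1)}$ if and only if $q\ge1/\sqrt3$. For smaller $q$,*

$$\varepsilon^*_{n,m}\ge n^{-2/\log_2(1+q^{-2})+o(1)}.$$

In part (b), if $q<1$ and $m$ is polynomial in $n$, then with probability tending to one neither sample contains a complete case. For $1/\sqrt3\le q<1/\sqrt2$, Theorem 3(a) gives a test that attains a constant independent of $d$. By Theorem 2, no fixed-kernel test does so when $\alpha\le0.01$.

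**Remark 1.** The upper bounds extend to two other situations by deleting further entries.

First, suppose that each sample has its own known sequential MAR mechanism. By this we mean that, given the data and the earlier indicators, coordinate $k$ is observed with a probability $p_k(z_{<k})\ge q_k$. Keeping an observed entry with probability $q_k/p_k(z_{<k})$ produces our model exactly.

Second, suppose that the indicators are independent and MCAR, with unknown probabilities at least $q_k+\theta$ that may differ between the samples. For each sample and column, draw a binomial count with success probability $q_k$, and keep that many observed entries, chosen uniformly. By Hoeffding's inequality, this produces our model outside an event of probability at most $2de^{-n\theta^2}$.

### 3.4 Testing procedures

Both procedures work with the rounded records and obtain $\hat\lambda$ from the rule of Lemma 3. With $K=K_{\hat\lambda}$, they use the $U$-statistic

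$$T_s=\frac1{s(s-1)}\sum_{1\le i\ne j\le s}\big\{K(Z_i,Z_j)+K(Z_i',Z_j')-2K(Z_i,Z_j')\big\}.$$

**Algorithm 1** (large samples).

1. Put $B=\infty$ and $N=\lfloor n/2\rfloor$.
2. For each $i$ with $n-N<i\le n$, select $Z_i$ or $Z_i'$ by a fair coin. Compute $\hat\lambda$ from the selected records.
3. Reject if $T_{n-N}>C_1\Lambda/n$.

**Algorithm 2** (unbalanced samples).

1. Put $B=n\Lambda$ and compute $\hat\lambda$ from $Z'_{n+1},\dots,Z'_m$. Put $F=G_{\hat\lambda}/(16q^{-4}B^2)$.
2. Put $L=\lceil32\{H+\log(12/\alpha)\}\rceil$ and form $L$ disjoint blocks of $\lfloor n/L\rfloor$ indices from $\{1,\dots,n\}$. For every $z\in\mathcal Z$ and $f\in\{F(z,\cdot),K(z,\cdot)\}$, compute the $L$ block sums of $f(Z_i)-f(Z_i')$. Reject if, for some such $f$, at least $3L/4$ of the sums are positive or at least $3L/4$ are negative.
3. Reject if $Q=\sum_{i\ne j}F(Z_i,Z_j)>9H/\alpha$.
4. Reject if $T_n>C_1H\Lambda/n$. Otherwise, do not reject.

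In Algorithm 2 the imputation model is learned from $\nu$ alone, so it may be poor for $\mu$. Steps 2 and 3 turn any harmful failure of the model into evidence against $H_0$.

## 4 Reflections and future work

In the regimes studied here, each variable has a separate worst-case price $\ell_k$. At 40% missingness this price is one. By contrast, complete-case analysis loses a factor $1/0.6$ in sample size for each such variable. Weighting and imputation also turn out to be complementary, since a kernel fixed in advance cannot reach the optimal threshold.

The main open case is $m\asymp n$ with $n$ below the bound in Theorem 3(a). The only obstacle in our argument is learning the imputation model. If the rounded pooled law $(\mu+\nu)/2$ is supplied as $\lambda$, the proof of Theorem 3(a) gives separation $C\Lambda/n$ for all $n$ and $d$.

Our learning rule comes from a minimax argument, and Step 2 of Algorithm 2 searches an exponentially large set. Efficient versions of both would be valuable. We also do not know whether the factor $H$ in Theorem 3(b) is needed.

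## Appendix A: Proof of Theorem 1

Let $\gamma$ be the uniform law on the cube whose coordinates in $J$ are $\sigma_k/\sqrt j$, with $\sigma_k=\pm1$, and whose other coordinates are zero. For $S\subseteq J$, put

$$\chi_S=\prod_{k\in S}\sigma_k,\qquad\beta_S=\chi_S\gamma,\qquad q_S=\prod_{k\in S}q_k .$$

On this cube the Gaussian kernel equals $\prod_{k\in J}(\frac{1+y}2+\frac{1-y}2\sigma_k\sigma_k')$, where $y=e^{-4t/j}$. By (1), for sums over nonempty $S$,

$$D\Big(\sum_Sa_S\beta_S\Big)=\sum_Sa_S^2D(\beta_S),\qquad D(\beta_S)=\int_0^\infty\Big(\frac{1+y}2\Big)^{j-|S|}\Big(\frac{1-y}2\Big)^{|S|}\omega(dt).$$

For $t\ge\frac j4\log2j$ we have $(1-y)^j\ge1/2$. Hence

$$D(\beta_S)\ge e_j:=\frac{2^{-j}}{\sqrt{\pi j\log2j}}\qquad(S\neq\emptyset).\tag{2}$$

Put $\Pi^2=\sum_{S\ne\emptyset}q_S^{-2}=\Pi_J^2-1\ge\Pi_J^2/2$ and $a_S^2=q_S^{-2}/(8n\Pi)$. Then

$$\sum_Sa_S^2=\frac{\Pi}{8n}\le\frac1{8j},\qquad\sum_Sa_S^4q_S^2=\frac1{64n^2}.$$

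For independent uniform signs $\xi_S$, let $f_\xi=\sum_{S\neq\emptyset}\xi_Sa_S\chi_S$. By Hoeffding's inequality and a union bound, the event $\mathcal E=\{\max|f_\xi|\le1\}$ has probability at least $1-2^{j+1}e^{-4j}\ge0.9$.

Take $\nu=\gamma$. Under the null take $\mu=\gamma$. Under the alternative take $\mu_\xi=(1+f_\xi)\gamma$, with $\xi$ conditioned on $\mathcal E$. By (2), every such alternative satisfies

$$D(\mu_\xi,\nu)\ge\frac{e_j\Pi}{8n}\ge\frac{2^{-j}\Pi_J}{22n\sqrt{j\log2j}} .$$

The density of $\tilde\mu_\xi$ with respect to $\tilde\gamma$ is $1+\sum_S\xi_Sa_S\chi_S\prod_{k\in S}r_k$. The inner product of two such densities is $1+u\ge0$, where $u=\sum_S\xi_S\xi_S'a_S^2q_S$. The second sample has the same law under both hypotheses. Therefore the $\chi^2$-divergence of the mixture from the null satisfies

$$1+\chi^2\le0.9^{-2}\,\mathbf Ee^{nu}\le0.9^{-2}\exp\Big(\frac{n^2}2\sum_Sa_S^4q_S^2\Big)<2,$$

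where the expectation is over unconditioned signs. The total variation distance is thus less than $1/2$. No test can have both level at most $1/4$ and power at least $3/4$. ∎

## Appendix B: Proof of Theorem 2

We use the cube of Appendix A with $J=\{1,\dots,d\}$. Adding to $w$ a function of one argument does not change $T^w$. We may therefore assume that $w(z,\gamma)=0$ for all records $z$ of the cube.

**Step 1: an anti-concentration bound.** Let $P$ be a centered polynomial of degree at most two in finitely many Gaussian variables, with standard deviation $v>0$. After diagonalization,

$$P=\sum_i\{a_i(g_i^2-1)+b_ig_i\}$$

with independent standard normal $g_i$. Its fourth cumulant is $48\sum_i(a_i^4+a_i^2b_i^2)\le12v^4$, so $\mathbf EP^4\le15v^4$. Hölder's inequality gives $\mathbf E|P|\ge v/4$, and hence $\mathbf EP_+\ge v/8$. Since $\mathbf EP_+\le v/50+v\,\mathbf P(P>v/50)^{1/2}$,

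$$\mathbf P(P>v/50)>0.011.\tag{3}$$

**Step 2: a consequence of attaining $A$.** Let $\nu$ have full support on the cube. Let $\beta$ be a signed measure on the cube with mass zero and $D(\beta)=A$, and take $\mu=\nu+\beta/\sqrt n$ for large $n$. Then $D(\mu,\nu)=A/n$.

Let $\Gamma$ be a centered Gaussian vector indexed by records, with covariance $2(\operatorname{diag}\tilde\nu-\tilde\nu\tilde\nu^\top)$. We regard $w$ as a matrix. By the multinomial central limit theorem, $nT^w$ converges in law to $(\Gamma+\tilde\beta)^\top w(\Gamma+\tilde\beta)$. By the multivariate hypergeometric central limit theorem, the permutation law of $nT^w$ converges in probability to the law of $\Gamma^\top w\Gamma$.

Let $h$ be the mean of $\Gamma^\top w\Gamma$. Its variance is $v_\nu^2=8\|w_\nu\|^2$, where $w_\nu$ is $w$ doubly centered under $\tilde\nu$ and the norm is that of $L^2(\tilde\nu\otimes\tilde\nu)$. We have $v_\nu>0$, since otherwise $T^w$ vanishes identically on the cube and the test never rejects.

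By (3), the permutation critical value of $nT^w$ exceeds $h+v_\nu/50$ with probability tending to one. The limit of $nT^w$ has mean $h+w(\beta,\beta)$ and variance at least $v_\nu^2$. By (3) again, it lies strictly below its mean with probability greater than $0.011$. Power at least $0.99$ therefore forces $w(\beta,\beta)\ge v_\nu/50$. By homogeneity,

$$w(\beta,\beta)\ge\frac{v_\nu D(\beta)}{50A}$$

for every $\beta$ of mass zero with $D(\beta)>0$.

Let $\delta_x$ be the point mass at $x$, and put $M^2=\max_{x,y}w^2(\delta_x,\delta_y)>0$. For a maximizing pair, choose $\nu=(\gamma+\delta_x+\delta_y)/3$. We have

$$w(z,z')=w_\nu(z,z')-w_\nu(z,\gamma)-w_\nu(\gamma,z')+w_\nu(\gamma,\gamma).$$

Each of $\gamma,\delta_x,\delta_y$ is at most $3\nu$. By Jensen's inequality, each of the four terms has norm at most $3\|w_\nu\|$ in $L^2(\tilde\delta_x\otimes\tilde\delta_y)$. Thus $M\le12\|w_\nu\|\le5v_\nu$, and

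$$w(\beta,\beta)\ge\frac{M\,D(\beta)}{250A}.\tag{4}$$

**Step 3: proof of (a).** Put $p=q^2<1/2$ and $a=(1-p)/p>1$. Since $w(\gamma,\gamma)=0$, inequalities (2) and (4) give

$$\sum_Sa^{|S|}w(\beta_S,\beta_S)\ge\frac{Me_d}{250A}(p^{-d}-1)\ge\frac{Me_d\,p^{-d}}{500A}.$$

The left side is the integral of $wU$ under $\tilde\gamma\otimes\tilde\gamma$, where $U=\prod_k(1+a\,r_kr_k'\sigma_k\sigma_k')$.

Put $U_0=\prod_k(1+a^{-1}r_kr_k'\sigma_k\sigma_k')$. This is the density of a pair of records generated from a probability law on pairs of vertices, so $\int w^2U_0\le M^2$. For $\sigma=\pm1$ we have $(1+a\sigma)^2/(1+\sigma/a)=a(a+\sigma)$. Consequently,

$$\int U^2/U_0=(1-p+pa^2)^d=a^d .$$

By the Cauchy–Schwarz inequality, $\int wU\le Ma^{d/2}$. Hence $A\ge e_d\,p^{-d}a^{-d/2}/500$, which is (a).

**Step 4: proof of (b).** Centering does not affect $w(\beta,\beta)$ when $\beta$ has mass zero. For $\beta=\delta_x-\delta_{-x}$ and $I\sim\mathrm{Bin}(d,q^2)$,

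$$4M\ge w(\beta,\beta)=4\,\mathbf E(I/d)^{3/2}\ge4q^3 .$$

The measure $\tilde\beta_J$ is carried by the complete records, so $w(\beta_J,\beta_J)=q^{2d}D(\beta_J)$. Now (4) gives $q^{2d}\ge q^3/(250A)$. ∎

## Appendix C: Auxiliary results

In this appendix and the next, $\mu$ and $\nu$ are laws on $\mathcal X$ unless stated otherwise. We write $\eta=(\mu+\nu)/2$ and $\beta=\mu-\nu$.

**Lemma 1.** *Let $V$ be a random unit vector in a Hilbert space, taking finitely many values whose pairwise inner products are nonnegative. Let $R\sim\mathrm{Bernoulli}(p)$ be independent of $V$. Put $c=\mathbf EV$ and $\hat V=c+(R/p)(V-c)$. Then*

$$\|\mathbf E\,\hat V\otimes\hat V\|_{\mathrm{HS}}^2\le\max\{1,(1+p^{-2})/4\}.$$

*Proof.* Primes denote independent copies. The left side equals $\mathbf E\langle\hat V,\hat V'\rangle^2$. Put $a=1/p$, $\theta=\|c\|^2$, $U=V-c$, $s_1=\mathbf E\langle c,U\rangle^2$ and $s_2=\mathbf E\langle U,U'\rangle^2$. The four terms of

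$$\langle\hat V,\hat V'\rangle=\theta+aR\langle c,U\rangle+aR'\langle c,U'\rangle+a^2RR'\langle U,U'\rangle$$

are orthogonal in $L^2$. The quantity to be bounded is therefore $E=\theta^2+2as_1+a^2s_2$.

Since $\langle V,V'\rangle\in[0,1]$,

$$\theta^2+2s_1+s_2=\mathbf E\langle V,V'\rangle^2\le\mathbf E\langle V,V'\rangle=\theta .$$

Also $s_2\le(\mathbf E\|U\|^2)^2=(1-\theta)^2$.

If $\theta\le1/2$, then $E\le\theta^2+a^2\theta(1-\theta)\le(1+a^2)/4$.

If $\theta\ge1/2$, we use

$$E\le\theta^2+a\theta(1-\theta)+(a^2-a)(1-\theta)^2 .$$

The right side is a quadratic in $\theta$ with leading coefficient $(a-1)^2\ge0$. Its values at $1/2$ and $1$ are $(1+a^2)/4$ and $1$, and convexity completes the proof. ∎

**Lemma 2.** *For every $\lambda$ and $B\in[1,\infty]$, the following hold.*

1. *$G_\lambda(\lambda,\lambda)\le\Lambda^2$.*
2. *Pointwise, $K_\lambda^2\le C(1+G_\lambda)$ and $G_\lambda\le\min\{16q^{-4}B^2,\prod_k(2/q_k-1)^4\}$.*
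3. *For all $\mu,\nu$, we have $|K_\lambda(\beta,\beta)-D(\beta)|\le4G_\lambda(\eta,\eta)/B$.*
4. *If $B=\infty$, then $K_\lambda$ is positive semidefinite.*

*Proof.* (1) Let $Z,Z'$ be independent with law $\tilde\lambda$, and condition on $(Z_{<k},Z'_{<k})$. Then $\hat\phi_k(Z)$ and $\hat\phi_k(Z')$ are independent. Each has the form in Lemma 1 with $p=q_k$, for its own conditional law. If $\Sigma,\Sigma'$ are their conditional second-moment operators, then

$$\mathbf E\big[\langle\hat\phi_k(Z),\hat\phi_k(Z')\rangle^2\mid Z_{<k},Z'_{<k}\big]=\langle\Sigma,\Sigma'\rangle_{\mathrm{HS}}\le\|\Sigma\|_{\mathrm{HS}}\|\Sigma'\|_{\mathrm{HS}}\le\ell_k^2 .$$

Thus $W_{t,j}^2/\prod_{k\le j}\ell_k^2$ is a supermartingale in $j$. Optional stopping and $\ell_k\ge1$ give $\mathbf E(W_t^B)^2\le\Lambda^2$. Now integrate, using $\omega[1,\infty)\le1$.

(2) We have $\|\hat\phi_k\|\le2/q_k-1$ and $|W_{t,\tau-1}|\le B$. This gives both bounds on $G_\lambda$.

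Next put $b_k=r_k/q_k$ and $u_k=1-e^{-tx_k^2}$, so that $\sum_ku_k\le t$. For $t\le1$,

$$\|\psi_t(z)\|^2=\prod_k\{1+2b_k(b_k-1)u_k\}-2\prod_k(1-b_ku_k)+1\le(e^{2t/q^2}-1)+2(e^{t/q}-1)\le Ct .$$

As $\int_0^1t\,\omega(dt)<\infty$, the first integral in $K_\lambda$ is bounded by $C$. The square of the second is at most $G_\lambda$, by the Cauchy–Schwarz inequality.

(3) Fix the complete vectors $x,x'$ and average over their independent indicators. Given the earlier indicators, $\hat\phi_k$ has mean $\phi_t(x_k)$, whatever $\lambda$ is. Hence

$$M_j=W_{t,j}\prod_{k>j}e^{-t(x_k-x_k')^2}$$

is a martingale with $M_0=e^{-t\|x-x'\|^2}$. Moreover,

$$|W_{t,\tau}-M_\tau|\le|W_{t,\tau}|\,\mathbf 1\{\tau<d\}\le W_{t,\tau}^2/B .$$

By optional stopping, the bias of $W_t^B$ at $(x,x')$ is at most $\mathbf E[(W_t^B)^2\mid x,x']/B$.

The mean of $\langle\psi_t(Z),\psi_t(Z')\rangle$ given $(x,x')$ is $e^{-t\|x-x'\|^2}-e^{-t\|x\|^2}-e^{-t\|x'\|^2}+1$. Its last three terms integrate to zero against $\beta\otimes\beta$. The claim follows from (1) and $|\beta|\le2\eta$.

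(4) If $B=\infty$, then $W_t^B$ is the inner product of $\bigotimes_k\hat\phi_k(z)$ and $\bigotimes_k\hat\phi_k(z')$. ∎

The next lemma learns an adequate imputation model without estimating the distribution accurately. Its chain-rule argument is the one used in correlation rounding (Raghavendra and Tan, 2012). The passage from priors to a uniform guarantee is Wald's minimax argument.

**Lemma 3.** *Fix $B$ and $N\ge1$, and suppose that $G_\lambda\le b$ pointwise for all $\lambda$. There is a randomized rule that maps $N$ independent records from $\tilde\nu$ to a law $\hat\lambda$ and satisfies, for all $\mu,\nu$,*

$$\mathbf E\,G_{\hat\lambda}(\nu,\eta)\le5\Lambda^2+bH/N .$$

*Proof.* First give $(\mu,\nu)$ a finitely supported prior. Given $(\mu,\nu)$, draw independently $V_0\sim\tilde\eta$ and $V_1,\dots,V_N\sim\tilde\nu$. The chain rule for mutual information gives

$$\sum_{j=0}^{N-1}I(V_0;V_{j+1}\mid V_1,\dots,V_j)\le\log|\mathcal Z|\le H .$$

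Choose $j$ for which the summand is at most $H/N$. Let $\lambda$ and $\bar\nu$ be the posterior means of $\eta$ and $\nu$ given $V_1,\dots,V_j$. Then $\bar\nu\le2\lambda$, and the conditional marginals of $V_0$ and $V_{j+1}$ are the record laws of $\lambda$ and $\bar\nu$.

Let $\mathrm{KL}$ be the divergence of their conditional joint law from the product of these marginals. The Donsker–Varadhan inequality and the bound $e^u\le1+2u$ on $[0,1]$ give

$$\mathbf E[G_\lambda(V_{j+1},V_0)\mid V_1,\dots,V_j]\le b\,\mathrm{KL}+2G_\lambda(\bar\nu,\lambda)\le b\,\mathrm{KL}+4\Lambda^2 .$$

The last step uses Lemma 2(1). Averaging shows that the rule $\hat\lambda=\lambda$ has Bayes risk at most $v=4\Lambda^2+bH/N$.

The risk of any rule is the expectation of a $[0,b]$-valued function of $N+2$ independent records. All risks are therefore uniformly Lipschitz in $(\mu,\nu)$. Choose a finite net such that every pair $(\mu,\nu)$ has a net point at which all risks differ by at most $1/2$.

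The risk vectors of finite mixtures of rules on this net form a convex set. That set contains a vector with all entries below $v+1/2$. Otherwise a separating hyperplane would give a prior under which every rule has Bayes risk at least $v+1/2$. The corresponding mixture has risk at most $v+1$ everywhere, and $1\le\Lambda^2$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

Rounding preserves $H_0$ and changes $D$ by at most $8/n$, so it suffices to treat laws on $\mathcal X$. In both algorithms, $\hat\lambda$ is independent of the records used for testing. We omit it from the notation for $K$ and $G$.

Conditionally on $\hat\lambda$, the statistic $T_s$ is a $U$-statistic of degree two in the pairs $(Z_i,Z_i')$. Its first projection is $K(Z_i,\beta)-K(Z_i',\beta)$, and its kernel has second moment at most $16K^2(\eta,\eta)$. Hoeffding's variance formula gives

$$\mathbf E[T_s\mid\hat\lambda]=K(\beta,\beta),\qquad\operatorname{Var}(T_s\mid\hat\lambda)\le\frac8s\int K(z,\beta)^2\,d\tilde\eta(z)+\frac{64}{s^2}K^2(\eta,\eta).\tag{5}$$

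### Proof of Theorem 3(a)

Since $D\le4$, we may assume $n\ge4$. The selected records are IID with law $\tilde\eta$, and $N\ge n/3$. Apply Lemma 3 with both laws equal to $\eta$ and with $b=\prod_k(2/q_k-1)^4$. The assumption on $n$ gives $\mathbf EG(\eta,\eta)\le8\Lambda^2$. Hence $\mathbf EK^2(\eta,\eta)\le C\Lambda^2$.

By Lemma 2(4), we can write $K(z,z')=\langle\Psi(z),\Psi(z')\rangle$. Put $\Delta=\int\Psi\,d\tilde\beta$ and $\Sigma=\int\Psi\otimes\Psi\,d\tilde\eta$. Lemma 2(3) gives $\|\Delta\|^2=D(\beta)$, and $\|\Sigma\|_{\mathrm{HS}}^2=K^2(\eta,\eta)$. Thus

$$\int K(z,\beta)^2\,d\tilde\eta(z)=\langle\Delta,\Sigma\Delta\rangle\le D(\beta)\,K^2(\eta,\eta)^{1/2}.$$

Averaging (5) over $\hat\lambda$ yields

$$\mathbf E\{T_{n-N}-D(\beta)\}^2\le C\Big(\frac{\Lambda D(\beta)}n+\frac{\Lambda^2}{n^2}\Big).$$

For large enough $C_1$, Chebyshev's inequality gives level at most $\alpha$, and power at least $1-\alpha$ whenever $D(\beta)\ge2C_1\Lambda/n$. ∎

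### Proof of Theorem 3(b)

We have $L\le CH$. If $n<L$, the claim follows from $D\le4$, so assume $n\ge L$.

The training sample has size $m-n\ge n^2/2$. By Lemma 2(2), $0\le F\le1$. Lemma 3 with $b=16q^{-4}n^2\Lambda^2$ gives

$$\mathbf EF(\nu,\eta)\le3H/n^2.\tag{6}$$

**Level.** Under $H_0$ and given $\hat\lambda$, the block sums for each $f$ are independent and symmetric. There are at most $2e^H$ functions $f$. By Hoeffding's inequality, Step 2 rejects with probability at most $4e^He^{-L/8}\le\alpha/3$.

By (6), $\mathbf EQ\le3H$, so Step 3 rejects with probability at most $\alpha/3$.

Finally, (5), (6) and Lemma 2(2) give $\mathbf ET_n^2\le CH\Lambda^2/n^2$. For large $C_1$, Step 4 also rejects with probability at most $\alpha/3$.

**Power.** By (6), with probability at least $1-\alpha/2$ the training sample satisfies

$$F(\nu,\mu)+F(\nu,\nu)=2F(\nu,\eta)\le\frac{12H}{\alpha n^2}.\tag{7}$$

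Fix such a training sample and the resulting $\hat\lambda$. It suffices to show that the conditional power is at least $1-\alpha/2$. There are three cases.

*Case 1.* Some function $f$ in Step 2 satisfies

$$\Big(\int f\,d\tilde\beta\Big)^2>\frac{32L}n\int f^2\,d\tilde\eta .$$

We use the median-of-means argument (see Lugosi and Mendelson, 2019). Each block has at least $n/(2L)$ elements, so its average has variance at most $(4L/n)\int f^2d\tilde\eta$. By Chebyshev's inequality, this average has the sign of $\int f\,d\tilde\beta$ with probability at least $7/8$. By Hoeffding's inequality, Step 2 rejects with probability at least $1-e^{-L/32}\ge1-\alpha/2$.

Suppose from now on that Case 1 does not hold. Since $F^2\le F$, every $z\in\mathcal Z$ satisfies

$$F(z,\beta)^2\le\frac{32L}nF(z,\eta),\qquad K(z,\beta)^2\le\frac{32L}nK^2(z,\eta).\tag{8}$$

If $F(z,\mu)>3F(z,\nu)$, then $F(z,\beta)>\frac23F(z,\mu)>F(z,\eta)$, and (8) forces $F(z,\mu)\le48L/n$. Define

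$$\mathcal U=\{z:F(z,\mu)\le48L/n\},\qquad F^\circ(z,z')=F(z,z')\,\mathbf 1_{\mathcal U}(z)\,\mathbf 1_{\mathcal U}(z').$$

Outside $\mathcal U$ we have $F(z,\mu)\le3F(z,\nu)$. Therefore

$$F(\mu,\mu)\le F^\circ(\mu,\mu)+6F(\mu,\nu).\tag{9}$$

Let $Q^\circ=\sum_{i\ne j}F^\circ(Z_i,Z_j)\le Q$, with conditional mean $\bar Q=n(n-1)F^\circ(\mu,\mu)$. We have $F^\circ\le1$ and $F^\circ(z,\mu)\le48L/n$ for every $z$. The variance formula for $U$-statistics then gives

$$\operatorname{Var}(Q^\circ\mid\hat\lambda)\le(2+192L)\,\bar Q .$$

*Case 2.* We have $\bar Q\ge C_2H$. For large enough $C_2$, Chebyshev's inequality shows that $Q^\circ>9H/\alpha$ with probability at least $1-\alpha/2$. Step 3 then rejects.

*Case 3.* We have $\bar Q<C_2H$. By (7) and (9), $F(\eta,\eta)\le CH/n^2$. Consequently, both $G(\eta,\eta)$ and $K^2(\eta,\eta)$ are at most $CH\Lambda^2$. Lemma 2(3), with $B=n\Lambda$, gives

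$$|K(\beta,\beta)-D(\beta)|\le CH\Lambda/n .$$

By (5) and the second inequality in (8),

$$\operatorname{Var}(T_n\mid\hat\lambda)\le\frac{256L+64}{n^2}K^2(\eta,\eta)\le\frac{CH^2\Lambda^2}{n^2}.$$

If $D(\beta)$ is a sufficiently large multiple of $H\Lambda/n$, Chebyshev's inequality shows that Step 4 rejects with probability at least $1-\alpha/2$. ∎

### Proof of Corollary 1

(a) The upper bound is Theorem 3(a). For the lower bound, apply Theorem 1 with $J=\{k:q_k<1/\sqrt3\}$, so that $2^{-j}\Pi_J=\Lambda$. Its sample size condition holds because $H\ge j$ and $\sqrt{1+q_k^{-2}}\le2/q_k-1$ on $J$. If this set is empty, take any singleton instead. Then $\sqrt2\le\Pi_J\le2\le n$.

(b) If $q\ge1/\sqrt3$, combine Theorem 3(b) with Theorem 1 for a singleton. Otherwise put $s=\sqrt{1+q^{-2}}>2$, and let $j$ be the largest integer with $js^j\le n$. Then $j\le d$ for large $n$, and $s^j=n^{1-o(1)}$. Theorem 1 gives

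$$\varepsilon^*_{n,m}\ge2^{-j}n^{-o(1)}=n^{-1/\log_2s+o(1)}.\qquad∎$$
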